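# A randomized algorithm for stationary points of nonconvex allocation and block sum-of-linear-ratios problems, polynomial in log(1/ε) for most budgets

Claude

*Autonomous unpublished manuscript*

**Abstract:** A budget is to be divided among $p$ activities so that their marginal costs are equal. For convex costs, bisection solves this problem in time polynomial in $p$ and $\log(1/\epsilon)$. We prove that convexity can be dropped for most budgets. For arbitrary costs with bounded Lipschitz derivatives, a randomized algorithm finds an $\epsilon$-KKT allocation for all but a fraction $\delta$ of the budgets, in time polynomial in $p$, $1/\delta$, and the logarithms of $1/\epsilon$ and of the Lipschitz bound. For piecewise linear costs with integer breakpoints and slopes, it finds an exact local minimizer for the same fraction of budgets, even with exponentially many pieces. We obtain the corresponding stationarity result for sums of any number of linear ratios in disjoint blocks of variables, coupled by one constraint on the sum of their denominators. This class contains the hospital charge problem. Global optimality is not claimed.

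**Keywords:** fractional program; resource allocation; stationary point; randomized algorithm; computational complexity

**Mathematics Subject Classification:** 90C26, 90C32, 90C60

## 1. Introduction

Our subject is the resource allocation problem

$$
\text{(RA)}\quad \min\ \sum_{i=1}^p f_i(s_i)\quad \text{s.t.}\quad \sum_{i=1}^p s_i=b,\quad 0\le s_i\le u_i,
$$

with no convexity assumption, together with the block sum-of-linear-ratios problem

$$
\text{(BSLR)}\begin{cases}
\min\ \varphi(x)=\displaystyle\sum_{i=1}^p\left(e_i^\top x_i+\frac{c_i^\top x_i+c_{0i}}{d_i^\top x_i+d_{0i}}\right),\\[2mm]
\text{s.t.}\ \ \displaystyle\sum_{i=1}^p (d_i^\top x_i+d_{0i})=b,\quad x_i\in\mathcal X_i .
\end{cases}
$$

Here each $\mathcal X_i$ is a nonempty rational polytope, given by inequalities, on which the $i$th denominator is positive. We call $b$ the *budget*.

Zhang, Sun, Qiao and Gao [1] minimize a general sum of $p$ linear ratios by branch and bound, with an iteration bound of order $\epsilon^{-(p-1)}$. Their application, the hospital charge model of Mathis and Mathis [2], has the form BSLR. In that model a uniform price increase need not be optimal, and one wants the departments to balance at the margin. Global minimization of BSLR is NP-hard, since one block can hold Matsui's problem $\min(z_1-1/z_2)$ [3] while a second, cost-free block absorbs the budget. We therefore ask whether the balance conditions can be solved in time polynomial in both $p$ and $\log(1/\epsilon)$.

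Such algorithms are known when the costs have a special shape. The convex case is classical [4, 5]. The closest earlier results are those of Moré and Vavasis [6] and Vavasis [7], who compute local minimizers of RA in polynomial time for concave and for indefinite quadratic costs, respectively. Convexifying the costs gives a bounded objective error [8], but the resulting point need not be stationary. Gradient methods handle all smooth costs, with bounds polynomial in $1/\epsilon$.

Without separability, a polynomial dependence on $1/\epsilon$ is unavoidable. Finding an $\epsilon$-KKT point of a smooth function on a square takes about $\epsilon^{-1/2}$ queries [9, 10, 11], and the problem is CLS-complete for functions given by circuits [12]. It is also CLS-complete for quadratic programs [13], even with two negative eigenvalues [14]. Problem RA has a two-dimensional feasible set as soon as $p=3$, so bisection in one variable does not apply directly.

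We show that, for most budgets, separability alone is enough. The main result, Theorem 2.3, concerns arbitrary tables of integer marginal costs. It has three consequences.

1. For costs with bounded Lipschitz derivatives, an $\epsilon$-KKT point of RA is found in time polynomial in $p$ and in the logarithms of $1/\epsilon$ and of the Lipschitz bound (Theorem 3.1).
2. For piecewise linear costs with integer breakpoints and slopes, an exact local minimizer is found in time polynomial in $p$ and in the logarithms of the ranges and of the slope bound (Theorem 3.2).
3. An $\epsilon$-stationary point of BSLR is found in time polynomial in the input length and $\log(1/\epsilon)$, with $p$ part of the input (Theorem 3.3).

In each case the algorithm is randomized and never returns a wrong answer. It may fail on an instance-dependent fraction $\delta$ of the budgets, and its time is also polynomial in $1/\delta$. To our knowledge, no such bounds were known without a restriction on the shape of the costs.

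The algorithm lowers a common level of marginal cost and shrinks a simplex of allocations. Sampling cannot detect narrow peaks of the marginal costs, and the central step is to show that few budgets ever meet one. Keeping several graphs at a common height is the idea of the mountain-climbing problem [15]. Lemma 2.3 is a sampled form of Ekeland's principle [16], with a slowly growing slack as in [10, 11]. Allowing a small exceptional set follows the viewpoint of smoothed analysis [17], although here only the scalar $b$ varies.

Section 2 develops the algorithm and its analysis, Section 3 gives the applications, and Section 4 concludes.

## 2. Theoretical framework

### 2.1. Discrete problem

In this section all intervals consist of integers, and $|y|$ denotes the sum of the coordinates of $y\in\mathbb Z^p$.

Activity $i$ has $N_i\ge1$ *units*, and unit $y$ has marginal cost $g_i(y)\in\{1,\dots,M\}$. The tables $g_i$ are arbitrary and are read by queries. Put $N=\sum_iN_i$, and set $g_i(y)=-\infty$ for $y\le0$ and $g_i(y)=+\infty$ for $y>N_i$.

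For a budget $B\in[1,N]$, a *balanced allocation* is an index $i$ and a vector $y\in\mathbb Z^p$ such that

$$
|y|=B,\qquad 1\le y_i\le N_i,\qquad g_j(y_j)\le g_i(y_i)\le g_j(y_j+1)\quad(j\ne i). \tag{2.1}
$$

These conditions force $0\le y_j\le N_j$. The case $p=1$ is trivial, so let $p\ge2$.

Replace $g_i$ by $pg_i+i$. A balanced allocation for the new tables is balanced for the old ones. We may thus assume that the finite values satisfy

$$
g_i(y)\equiv i \pmod p,\qquad 1\le g_i(y)\le T:=p(M+1). \tag{2.2}
$$

A *level* is an integer $t\in[0,T]$. A unit is *high* at level $t$ if its marginal cost exceeds $t$, and *low* otherwise. Let $H_i^t(J)$ count the high units of activity $i$ in an interval $J$.

A position $c$ is a *$\theta$-clean wall of depth $D$* for activity $i$ at level $t$ if

$$
g_i(c+1)>t,\qquad H_i^t\big((c-r,c]\big)\le\theta r\quad(1\le r\le D). \tag{2.3}
$$

Every wall satisfies $c\ge0$. If $D\ge1$ and $\theta<1$, then unit $c$ is low.

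A *$\theta$-clean frame* is a triple $(t,w,D)$ with $D\ge1$, in which each $w_i\le N_i$ is such a wall. The frame *covers* $B$ if $0\le|w|-B<D$. It then defines the simplex $\{y:y\le w,\ |y|=B\}$. We call

$$
y_i=B-\sum_{j\ne i}w_j
$$

its $i$th *corner*. The initial frame $(T,(N_1,\dots,N_p),N)$ is $0$-clean and covers every budget.

**Lemma 2.1.** *Suppose a frame covers $B$ and no interval $[y_i,w_i]$ contains a high unit. Then a balanced allocation can be found by reading these intervals.*

*Proof.* Let $\lambda$ be the largest marginal cost in these intervals. It is finite because $B\ge1$. By (2.2), it occurs in only one activity $i$. Let $z$ be the first unit of $[y_i,w_i]$ attaining it.

If $z=y_i$, then $y_i$ and the walls $w_j$, $j\ne i$, satisfy (2.1). Otherwise replace $t$ by $\lambda-1$ and $w_i$ by $z-1$. Every unit $w_j+1$ is still high, the new intervals contain no high unit, and $|w|-B$ has decreased while remaining nonnegative. Repeat. □

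This procedure can take exponential time. The rest of the section accelerates it.

### 2.2. Region elimination by sampling

Fix $\eta\in(0,1/36]$. Each routine below errs with probability at most $\zeta$ and runs in time polynomial in $1/\eta$, $\log(1/\zeta)$ and the length of its arguments.

**Lemma 2.2.** *A routine $\mathrm{Probe}(i,t,y,R)$ either returns a high unit in $[y,y+R)$ or reports that*

$$
H_i^t\big([y,y+r)\big)\le\eta r\quad(1\le r\le R).
$$

*Proof.* For $r=R$ and for every power of two $r<R$, query $O(\eta^{-1}\log(1/\zeta))$ uniform units of $[y,y+r)$. If the inequality fails for some $r$, one of the sampled intervals has high units of density above $\eta/2$. □

**Lemma 2.3.** *Given $a\le a'$ with $g_i(a'+1)>t$, a routine $\mathrm{Wall}(i,t,a,a')$ returns a position $c\in[a,a']$ that is an $\eta$-clean wall of depth $c-a$ at level $t$.*

*Proof.* If $a=a'$, return $a$. Otherwise define the $1$-Lipschitz function

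$$
G(y)=H_i^t\big((a,y]\big)-\eta y/2\quad\text{on }[a,a'],
$$

and put

$$
k=\left\lceil\log_2\frac{8(a'-a)}{\eta}\right\rceil,\qquad \sigma=\frac{\eta}{8k},\qquad E_j=2^{-j}(a'-a).
$$

We construct $c_0,\dots,c_k$ satisfying

$$
G(c_j)\le G(y)+j\sigma|y-c_j|+E_j\quad\text{for all }y\in[a,a']. \tag{2.4}
$$

Any $c_0$ will do. Given $c_j$, let $G'(y)=G(y)+(j+1)\sigma|y-c_j|$. By (2.4), $G'$ attains its minimum within distance $E_j/\sigma$ of $c_j$.

On this window, $G$ is determined up to a constant by the prefix counts of high units. By the Dvoretzky–Kiefer–Wolfowitz inequality [18], $O(\sigma^{-2}\log(k/\zeta))$ uniform samples estimate all these counts within $E_j/4$, except with probability $\zeta/k$. The resulting estimate of $G'$ is piecewise affine with polynomially many pieces. Let $c_{j+1}$ minimize it. Then $G'(c_{j+1})\le\min G'+E_{j+1}$, and the triangle inequality gives (2.4) for $j+1$.

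Return $c=c_k$. Since $E_k\le\eta/8$, we have $G(c)\le G(y)+\frac\eta4|y-c|$ for every $y\in[a,a']$. Taking $y=c-r$ gives $H_i^t((c-r,c])\le3\eta r/4$. If $c<a'$, taking $y=c+1$ shows that unit $c+1$ is high. If $c=a'$, it is high by hypothesis. □

**Convention.** Attach independent random bits to each possible argument list of the two routines, drawing them when first needed. All positions and lengths used below lie in $[-N,N]$, so there are at most $2p(T+1)(2N+1)^2$ lists. A value of $\zeta$ with $\log(1/\zeta)=O(\log(TN))$ therefore makes all possible calls correct simultaneously with probability at least $3/4$. We condition on such a choice of bits. The routines are then fixed functions of their arguments.

### 2.3. Lowering the level

Fix a $\theta$-clean frame $(t,w,D)$ with $\eta\le\theta<1/10$ and $D\ge10$. Put

$$
m=\lfloor D/10\rfloor,\qquad a_i=w_i-D+2m .
$$

**Lemma 2.4.** *There are nondecreasing functions $w_i(\cdot):[0,t]\to[a_i,w_i]$, independent of the budget, such that:*

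*(i) $w_i(t)=w_i$;*

*(ii) $w_i(\tau)$ is a $\theta$-clean wall of depth $w_i(\tau)-a_i$ at level $\tau$;*

*(iii) $w_i(\tau-1)=w_i(\tau)$ unless $\tau\equiv i\pmod p$.*

*Each value is computed with $O(\log T)$ calls to $\mathrm{Wall}$.*

*Proof.* Set $\hat w(-1)=a_i$ and $\hat w(t)=w_i$. Bisect $[-1,t]$ recursively. At the midpoint $\tau$ of an interval $[\underline\tau,\overline\tau]$ with $\overline\tau-\underline\tau\ge2$, define

$$
\hat w(\tau)=\mathrm{Wall}\big(i,\tau,\hat w(\underline\tau),\hat w(\overline\tau)\big).
$$

The call is valid because unit $\hat w(\overline\tau)+1$ is high at level $\overline\tau>\tau$. The function $\hat w$ is nondecreasing by construction.

Lemma 2.3 bounds the high units in every suffix of $(\hat w(\underline\tau),\hat w(\tau)]$ by $\eta$ times its length. By induction, the same bound holds for the suffixes of $(a_i,\hat w(\underline\tau)]$ at level $\underline\tau$, and hence at level $\tau$. Adding the two bounds proves (ii) for $\hat w$.

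Finally, let $\tau^*$ be the largest level in $[\tau,t]$ such that $(\tau,\tau^*]$ contains no integer congruent to $i$ modulo $p$. By (2.2), activity $i$ has the same high units at $\tau$ and at $\tau^*$. Set $w_i(\tau)=\hat w(\tau^*)$. □

Let $V(\tau)=|w|-|w(\tau)|$ be the total movement of the walls. It is nonincreasing, and $V(t)=0$.

Consider a covered budget with $|w|-B\ge D-m$. We claim that $V(0)>m$. If some $w_i(0)=a_i$, then $V(0)\ge D-2m>m$. Otherwise every unit $w_i(0)$ is low at level $0$, so $w(0)=0$ and $V(0)=|w|>m$.

Hence there is a least level $t_1$ with $V(t_1)\le m$, and $t_1\ge1$. It does not depend on $B$ and can be found by bisection.

Write $y_i(\tau)=B-\sum_{j\ne i}w_j(\tau)$. On $[t_1,t]$ this function is nonincreasing, varies by at most $m$, and satisfies

$$
a_i-2m<y_i(\tau)\le a_i,\qquad w_i(\tau)-a_i\ge D-3m\ge7m. \tag{2.5}
$$

### 2.4. Reduction rule

We use two operations.

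- **Cut$(i,\tau,z)$** requires that $y_i(\tau)$ be low and that $z>y_i(\tau)$ be high at level $\tau$. It computes $c=\mathrm{Wall}(i,\tau,y_i(\tau)-1,z-1)$. It then ends the reduction and returns the triple with level $\tau$, walls $w(\tau)$ with $w_i(\tau)$ replaced by $c$, and depth $c-y_i(\tau)+1$.
- **Test$(i,\tau)$** answers *high* if $y_i(\tau)$ is high at level $\tau$. Otherwise it calls $\mathrm{Probe}(i,\tau,y_i(\tau),2m+1)$. If a high unit $z$ is found, it performs Cut$(i,\tau,z)$. If not, it answers *clear*.

**Algorithm 1** (Reduce)

**Require:** A $\theta$-clean frame $(t,w,D)$ with $\eta\le\theta<1/10$, and a covered budget $B$.

1. If $D<10$, return the allocation from Lemma 2.1, which applies because $\theta D<1$.
2. If $|w|-B<D-m$, return $(t,w,|w|-B+1)$.
3. Run Test$(i,t)$ for all $i$. If any answer is *high*, fail.
4. Run Test$(i,t_1)$ for all $i$. If all answers are *clear*, let $j\equiv t_1\pmod p$ and proceed as follows.
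   - If $g_j(y_j(t_1))=t_1$, return the $j$th corner with the other walls at level $t_1$.
   - Otherwise perform Cut$(j,t_1-1,w_j(t_1-1)+1)$.
5. Take an index $i$ that answered *high* at $t_1$. Bisect $[t_1,t]$ using Test$(i,\cdot)$, keeping a *high* lower end $\underline\tau$ and a *clear* upper end $\overline\tau$, until $\overline\tau=\underline\tau+1$.
   - If $g_i(y_i(\underline\tau))=\overline\tau$, return the $i$th corner with the other walls at level $\underline\tau$.
   - Otherwise fail.

**Theorem 2.1.** *Every allocation returned by Algorithm 1 is balanced. Every triple returned is a $(\theta+\eta)$-clean frame of depth at most $19D/20$, whose covered range begins at $B$.*

*Proof.* By (2.5), for $\tau\in[t_1,t]$ we have

$$
g_j(w_j(\tau))\le\tau<g_j(w_j(\tau)+1)\quad\text{for all } j .
$$

Thus the allocations in Steps 4 and 5 satisfy (2.1).

Since $D-m\le19D/20$, the claim is immediate for Step 2. In any Cut, the corner $y_i(\tau)$ is low and unit $c+1$ is high, so $c\ge y_i(\tau)$. The new walls sum to $B+c-y_i(\tau)$, so the covered range begins at $B$. Lemma 2.3 gives the required cleanliness of $c$. It remains to check the depth and the other walls.

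A Cut inside Test has depth at most $2m$. The other walls are $\theta$-clean to this depth by Lemma 2.4 and (2.5).

Now consider the Cut in Step 4. Passing from $t_1$ to $t_1-1$ changes neither the high units nor the walls of the activities $i\ne j$. The corner $y_j$ is therefore unchanged. It is low at level $t_1-1$, and it is at most $a_j\le w_j(t_1-1)$, so the Cut is valid. Its depth $D'$ satisfies

$$
D'\le|w|-B-V(t_1-1)+1<D-m .
$$

For $i\ne j$ and $r\le D'$, the interval $(w_i(t_1)-r,w_i(t_1)]$ lies in $[y_i(t_1),w_i(t_1)]$. Its part above $a_i$ has at most $\theta r$ high units. If it reaches $a_i$, then $r>7m$, and the *clear* answer bounds the number of remaining high units by $2\eta m\le\eta r$. □

The next theorem is the core of the analysis. Put $n=\lceil\log_2N\rceil$ and $\kappa=\lceil\log_2T\rceil$.

**Theorem 2.2.** *For a fixed $\theta$-clean frame of depth $D$, Algorithm 1 fails for at most*

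$$
p\big(\theta+60\kappa n^2\sqrt\eta\,\big)D
$$

*covered budgets.*

*Proof.* For fixed $i$ and $\tau$, the map $B\mapsto y_i(\tau)$ is injective. At $\tau=t$ its image lies in $(w_i-D,w_i]$. Hence Step 3 fails for at most $p\theta D$ budgets.

Fix $i$, and write $g=g_i$ and $y=y_i$. We count the failures of Step 5 with this index.

*Peaks are rare.* Call $z\in(a_i-2m,a_i]$ an *$\alpha$-peak* if, for some $d\in[1,m]$, at most $\alpha d$ units of $[z-d,z+d]$ have marginal cost at least $g(z)$. Let $P(\alpha)$ be the set of $\alpha$-peaks.

Consider the peaks with a witness $d\in[2^k,2^{k+1})$. Divide $(a_i-2m,a_i]$ into at most $3m/2^k$ blocks of length at most $2^k$. The block of such a peak $z$ lies in $[z-d,z+d]$. By considering the peak of least marginal cost in a block, we see that the block contains at most $\alpha2^{k+1}$ of these peaks. Summing over blocks and over $k$ gives

$$
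|P(\alpha)|\le6\alpha mn. \tag{2.6}
$$

*Failure occurs at a peak.* The bisection tree of $[t_1,t]$ does not depend on $B$. For a node $v=[\underline\tau,\overline\tau]$, call $(\underline\tau,\overline\tau]$ its *band*. Nodes of equal depth have disjoint bands.

When the search for $B$ reaches $v$, put

$$
z_v=y(\underline\tau),\qquad d_v=y(\underline\tau)-y(\overline\tau)\in[0,m].
$$

We have $g(z_v)>\underline\tau$. Call $v$ *stale* for $B$ if $g(z_v)>\overline\tau$. If $v$ is not stale, then $g(z_v)$ lies in its band.

The answer at $\overline\tau$ was *clear*. So, whenever $d_v\ge1$,

$$
H_i^{\overline\tau}\big([z_v-d_v,z_v+d_v]\big)\le\eta(2d_v+1)\le3\eta d_v. \tag{2.7}
$$

At a stale node $d_v\ge1$, because $y(\overline\tau)$ is low at level $\overline\tau$. Thus (2.7) gives $z_v\in P(3\eta)$.

If Step 5 fails, the final node is stale. Let $v$ be the first stale node on the path. At most $|P(3\eta)|$ budgets have $v$ equal to the root. For the others, let $u$ be the parent of $v$, and fix the depth of $u$. Put $\alpha=\sqrt\eta$, so that $\alpha\ge6\eta$.

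*Case 1: $z_u\in P(\alpha)$.* The value $g(z_u)$ lies in the band of $u$. Hence $z_u$ determines $u$, and then $B$. This case contains at most $|P(\alpha)|$ budgets.

*Case 2: $z_u\notin P(\alpha)$.* We have $d_u\ge d_v\ge1$. More than $\alpha d_u$ units of $[z_u-d_u,z_u+d_u]$ have marginal cost at least $g(z_u)$. By (2.7), at most $3\eta d_u$ of them lie above the band of $u$. So at least $\alpha d_u/2$ of them lie in that band.

Since $z_v\in[z_u-d_u,z_u]$, all these units are within distance $2d_u$ of $z_v$. Fix $z_v$, and fix $k$ with $d_u\in[2^k,2^{k+1})$. A fixed window of fewer than $2^{k+3}$ units then contains at least $\alpha2^{k-1}$ units in the band of $u$. The bands are disjoint, so there are at most $16/\alpha$ possibilities for $u$.

There are at most $n$ choices of $k$ and two choices of the child $v$, and $(v,z_v)$ determines $B$. This case therefore contains at most $(32n/\alpha)|P(3\eta)|$ budgets.

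By (2.6), the two cases together contain at most $582\sqrt\eta\,mn^2$ budgets for each depth. There are at most $\kappa$ depths. Including the root, the total is at most

$$
600\kappa n^2\sqrt\eta\,m\le60\kappa n^2\sqrt\eta\,D .
$$

Summing over $i$ completes the proof. □

### 2.5. Branching on the budget and computational complexity

Theorem 2.2 cannot simply be iterated. The returned frame depends on $B$, so $B$ could be exceptional for its own frame. We remove this dependence by making neighboring budgets share frames.

Let $q=20/19$. The *class* of a frame of depth $D$ is $\lfloor\log_qD\rfloor$, and the initial frame has class $L=\lfloor\log_qN\rfloor$. By Theorem 2.1, a reduction strictly lowers the class.

Let $W_\ell$ be the largest power of two not exceeding $q^\ell$. A frame of class $\ell$ satisfies

$$
W_\ell\le D<3W_\ell. \tag{2.8}
$$

The *cells* of class $\ell$ are the nonempty intervals $((k-1)W_\ell,kW_\ell]\cap[1,N]$. Each lies in exactly one cell of every larger class. We call these its *ancestors*.

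Given $\delta\in(0,1)$, put

$$
K=\left\lceil\frac{8(L+1)}\delta\right\rceil,\qquad
\eta=\left(\frac{\delta}{3000\,p\kappa n^2(L+1)^2}\right)^2 .
$$

**Algorithm 2** (Level-bisection algorithm)

**Require:** The tables $g_i$, a budget $B$, and $\delta$.

1. Assign the initial frame to the cell of class $L$ containing $B$.
2. For $\ell=L-1,\dots,0$, let $Q$ be the cell of class $\ell$ containing $B$.
   - Draw $K$ independent uniform budgets from $Q$.
   - For each drawn budget $B'$, run Algorithm 1 on $B'$ with every ancestor's frame that covers $B'$.
   - If any frames of class $\ell$ are returned, assign to $Q$ one that came from the smallest $B'$.
3. Run Algorithm 1 on $B$ with every assigned frame that covers $B$. Return an allocation if one is found and passes the test (2.1). Otherwise fail.

If a sampling error causes a precondition to be violated, the algorithm stops and fails.

**Theorem 2.3.** *Algorithm 2 runs in time polynomial in $p$, $\log N$, $\log M$ and $1/\delta$, counting each query as one step. It returns only balanced allocations. For all tables $g_1,\dots,g_p$ there is a set of at most $\delta N$ budgets outside which it succeeds with probability at least $1/2$.*

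*Proof.* The algorithm makes $O(K(L+1)^2)$ calls to Algorithm 1, each of polynomial cost. The final test guarantees correctness.

Condition on correct routines as in Section 2.2. For the analysis, perform Steps 1 and 2 for all cells, with independent samples. The frames along the cells containing any given $B$ have the same distribution as in the algorithm.

By Theorem 2.1 and induction, an assigned frame of class $\ell$ is $(L-\ell+1)\eta$-clean, and $(L+1)\eta<1/10$. Theorem 2.2 therefore applies to each assigned frame, with at most $\gamma D$ failures, where

$$
\gamma=61p\kappa n^2(L+1)\sqrt\eta .
$$

Call a budget *lost* in a cell $Q$ containing it in either of the following situations.

(a) The frame of $Q$ covers it, but Algorithm 1 fails. There are at most $2N/W_\ell$ cells of class $\ell$. By (2.8), at most $6\gamma N$ budgets are lost in this way per class.

(b) The budget belongs to $A(Q)$, but no frame assigned to $Q$ covers it. Here $A(Q)$ is the set of budgets in $Q$ for which some ancestor's frame reduces to a frame of the class of $Q$.

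To count (b), fix the samples of the ancestors, which determine $A(Q)$. By (2.8) and Theorem 2.1, the frame assigned to $Q$ covers every budget of $Q$ from the smallest sampled element of $A(Q)$ onward. The $j$th smallest element of $A(Q)$ is thus uncovered with probability at most $(1-j/\#Q)^K$. These probabilities sum to at most $\#Q/K$. In expectation, at most $N/K$ budgets are lost in this way per class.

The expected number of lost budgets is consequently at most

$$
(L+1)(6\gamma+1/K)N\le\delta N/4. \tag{2.9}
$$

Suppose $B$ is not lost. Among its cells whose frames cover it, take the one of smallest class. Such a cell exists because of the initial frame. Algorithm 1 does not fail there, by (a). If it returned a frame, then $B$ would lie in $A(Q)$ for a cell $Q$ of smaller class and would be covered there, by (b). This contradicts the choice of the cell, so it returns an allocation.

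Average (2.9) over the correct choices of the routines' bits. By Markov's inequality, at most $\delta N$ budgets have conditional failure probability above $1/4$. Every other budget is solved with probability at least $(3/4)^2>1/2$. □

**Remark 2.1.** Independent repetition reduces the failure probability geometrically at every nonexceptional budget. The algorithm does not need to know the exceptional set.

### 2.6. Differences among the algorithms

Table 1 compares the guarantees. The last row rests on the results of Section 3.

**Table 1.** Guarantees for allocation and ratio problems.

| Method | Objective | Solution | Work | Budgets |
|---|---|---|---|---|
| [5] | Separable convex | Global, to accuracy $\epsilon$ | Polynomial in $p$, $\log(1/\epsilon)$ | All |
| [6, 7] | Separable concave or quadratic | Local minimizer | Polynomial in $p$ | All |
| Projected gradient | Smooth | $\epsilon$-KKT | Polynomial in $p$, $1/\epsilon$ | All |
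| [1] | Any $p$ linear ratios | Global, to accuracy $\epsilon$ | $O(\epsilon^{-(p-1)})$ iterations | All |
| Algorithm 2 (randomized) | Separable smooth, or BSLR | $\epsilon$-KKT | Polynomial in $p$, $\log(1/\epsilon)$, $1/\delta$ | All but a fraction $\delta$ |

## 3. Applications

We say that a problem is *solved for all but a fraction $\delta$ of the budgets* if a randomized algorithm never returns a wrong answer and succeeds with probability at least $1/2$ outside an exceptional set. This set has relative Lebesgue measure at most $\delta$ in the interval of feasible budgets. It may depend on the tolerance and on the other data.

### 3.1. Separable resource allocation

A feasible point $s$ of RA is an *$\epsilon$-KKT point* if there is a $\lambda$ such that, for every $j$,

$$
f_j'(s_j)\le\lambda+\epsilon\ \text{ if } s_j>0,\qquad f_j'(s_j)\ge\lambda-\epsilon\ \text{ if } s_j<u_j .
$$

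**Theorem 3.1.** *Let $u_i=1$, $\Lambda\ge1$ and $0<\epsilon<1$. Suppose each $f_i'$ is $\Lambda$-Lipschitz, bounded in absolute value by $\Lambda$, and available by queries. Finding an $\epsilon$-KKT point of RA is solved for all but a fraction $\delta$ of the budgets, in time polynomial in $p$, $\log(\Lambda/\epsilon)$ and $1/\delta$.*

*Proof.* Put $N_i=\lceil4\Lambda/\epsilon\rceil$ and $h=1/N_i$. Let $g_i(y)=\lfloor2f_i'(yh)/\epsilon\rfloor$, shifted by a common constant to be positive. Apply Theorem 2.3 with $B=\lceil b/h\rceil$. Each integer budget corresponds to an interval of length $h$, which gives the bound on the exceptional set.

From a balanced allocation $(i,y)$, define

$$
s_j=y_jh\quad(j\ne i),\qquad s_i=b-\sum_{j\ne i}s_j\in\big((y_i-1)h,\,y_ih\big],\qquad \lambda=f_i'(y_ih).
$$

Rounding changes a comparison of derivatives by less than $\epsilon/2$, and one grid step changes a derivative by at most $\epsilon/4$. Hence (2.1) gives the required inequalities. □

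**Remark 3.1.** Take $\epsilon=2^{-k}$ and $\delta=k^{-2}$. By the Borel–Cantelli lemma, almost every budget is nonexceptional for all large $k$. Thus, for any fixed costs as in Theorem 3.1 and almost every $b$, the work is polynomial in $\log(1/\epsilon)$ as $\epsilon\to0$.

**Theorem 3.2.** *Let the $u_i$ be positive integers. Suppose each $f_i$ is continuous and is affine on every real interval $[y-1,y]$, with an integer slope of absolute value at most $\Lambda$ that is available by queries. Finding an exact local minimizer of RA is solved for all but a fraction $\delta$ of the budgets, in time polynomial in $p$, $\log\sum_iu_i$, $\log(\Lambda+1)$ and $1/\delta$.*

*Proof.* Let $g_i(y)$ be the slope on $[y-1,y]$, again with a common shift. Integer values of $b$ form a null set, so assume that $b$ is not an integer. Take $B=\lceil b\rceil$ and define $s$ as above with $h=1$.

Then $s_i$ lies in the interior of a piece, say of slope $\lambda$. By (2.1), every feasible $s'$ close enough to $s$ satisfies

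$$
f_j(s_j')-f_j(s_j)\ge\lambda(s_j'-s_j)\quad\text{for all } j .
$$

The right-hand sides sum to zero. □

### 3.2. Block sums of linear ratios

Let $\mathcal X$ be the feasible set of BSLR. A point $x\in\mathcal X$ is *$\epsilon$-stationary* if

$$
\nabla\varphi(x)^\top(x-x')\le\epsilon\quad\text{for all }x'\in\mathcal X .
$$

**Theorem 3.3.** *Suppose BSLR has rational data and more than one feasible budget. Finding a rational $\epsilon$-stationary point is solved for all but a fraction $\delta$ of the budgets, in time polynomial in the input length, $\log(1/\epsilon)$ and $1/\delta$.*

*Proof.* Let $\psi_j$ be the $j$th summand of $\varphi$. Let $v_j$ be its denominator, with range $[\alpha_j,\alpha_j+u_j]$ on $\mathcal X_j$. A block with $u_j=0$ is an independent linear program, so assume that all $u_j>0$.

In this proof, the constants in $O(\cdot)$ are at most $2^{\mathrm{poly}(S)}$, where $S$ is the length of the data other than $b$. They do not depend on the step $h$. Choose a rational $h\in(0,1)$ such that every $N_j=u_j/h$ is an integer. For $z\in\mathcal X_j$, define

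$$
\Gamma_j(z,\lambda)=\max_{z'\in\mathcal X_j}\big(\nabla\psi_j(z)-\lambda d_j\big)^\top(z-z').
$$

For $\lambda=O(1)$, this function is $O(1)$-Lipschitz in $(z,\lambda)$.

*The tables.* Fix a block and omit its index. For $1\le y\le N_j$, put $s=\alpha+yh$ and solve, by a fixed deterministic method, the linear program

$$
\min\{(e+c/s)^\top z:\ z\in\mathcal X_j,\ v(z)=s\}.
$$

Let $z^y$ be an optimal solution. Let $\pi^y$ be the multiplier of the equation in a basic optimal dual solution. Then $z^y$ minimizes $(\omega^y)^\top z$ over $\mathcal X_j$, where

$$
\omega^y=e+c/s-\pi^yd .
$$

Cramer's rule gives $\pi^y=O(1)$. Since

$$
\nabla\psi(z)=e+\frac c{v(z)}-\frac{c^\top z+c_0}{v(z)^2}\,d, \tag{3.1}
$$

the number $\lambda^y=\pi^y-(c^\top z^y+c_0)/s^2$ is $O(1)$ and satisfies

$$
\nabla\psi(z^y)-\lambda^yd=\omega^y,\qquad \Gamma(z^y,\lambda^y)=0 .
$$

Set $g_j(y)=\lfloor\lambda_j^y/h\rfloor$, with a common shift. Each query takes polynomial time, and $N,M=O(1/h)$.

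Apply Theorem 2.3 with $B=\lceil(b-\sum_j\alpha_j)/h\rceil$. Let $(i,y)$ be the balanced allocation, and put $\lambda=\lambda_i^{y_i}$. Define targets $s_j=\alpha_j+y_jh$ for $j\ne i$ and $s_i=b-\sum_{j\ne i}s_j$. Each target lies in the range of its denominator.

*Recovering the blocks.* We find $\bar z_j\in\mathcal X_j$ with

$$
|v_j(\bar z_j)-s_j|\le h,\qquad \Gamma_j(\bar z_j,\lambda)=O(h). \tag{3.2}
$$

For $j=i$, take $z_i^{y_i}$. For $j\ne i$, omit the index again and use the inequality

$$
\Gamma(z^k,\lambda)\le\max_{z'\in\mathcal X_j}(\lambda^k-\lambda)\big(v(z^k)-v(z')\big). \tag{3.3}
$$

If $y=N_j$, take $z^{N_j}$. Then $\lambda^{N_j}\le\lambda+h$ and $v(z^{N_j})$ is maximal, so (3.3) is $O(h)$.

If $y=0$, take $z^1$. Then $\lambda^1\ge\lambda-h$ and $v(z^1)$ is within $h$ of its minimum, so (3.3) is again $O(h)$.

Otherwise $\lambda^y-h\le\lambda\le\lambda^{y+1}+h$. Choose $\mu\in[0,1]$ such that $\mu\lambda^y+(1-\mu)\lambda^{y+1}$ is within $h$ of $\lambda$, and take

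$$
\bar z=\mu z^y+(1-\mu)z^{y+1}.
$$

On the segment between $z^y$ and $z^{y+1}$, the denominator varies by $h$, so (3.1) is affine up to $O(h)$. Therefore

$$
\nabla\psi(\bar z)-\lambda d=\mu\omega^y+(1-\mu)\omega^{y+1}+O(h).
$$

The optimality of $z^y$ and $z^{y+1}$ now gives

$$
\Gamma(\bar z,\lambda)\le\mu(1-\mu)(\omega^y-\omega^{y+1})^\top(z^{y+1}-z^y)+O(h).
$$

The vector $\omega^y-\omega^{y+1}$ is an $O(1)$ multiple of $d$ plus a vector of norm $O(h)$, and $d^\top(z^{y+1}-z^y)=h$. This proves (3.2).

*Meeting the budget.* By Hoffman's error bound for linear systems, whose constant is at most $2^{\mathrm{poly}(S)}$ for rational matrices [19], there is a point $x_j\in\mathcal X_j$ with $v_j(x_j)=s_j$ and $\|x_j-\bar z_j\|_\infty=O(h)$. A linear program finds one. Then $x\in\mathcal X$, and for every $x'\in\mathcal X$,

$$
\nabla\varphi(x)^\top(x-x')=\sum_j\big(\nabla\psi_j(x_j)-\lambda d_j\big)^\top(x_j-x_j')\le\sum_j\Gamma_j(x_j,\lambda)=O(h).
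$$

A step $h$ of bit length polynomial in $S$ and $\log(1/\epsilon)$, chosen independently of $b$, makes this at most $\epsilon$. The exceptional set is bounded as in Theorem 3.1. □

### 3.3. Application in hospital management

In the model of [2], as stated in [1], $r_{ij}$ is the relative increase in the charge for procedure $j$ of department $i$. The revenue to be maximized is

$$
\sum_i\left[\sum_jo_{ij}(1+r_{ij})+C_i\frac{\sum_jm_{ij}(1+r_{ij})}{\sum_jc_{ij}(1+r_{ij})}\right].
$$

The variables satisfy bounds $l_{ij}\le r_{ij}\le u_{ij}$, and the hospital prescribes an overall rate of increase $\bar r$:

$$
\sum_{i,j}c_{ij}(1+r_{ij})=(1+\bar r)\sum_{i,j}c_{ij}.
$$

If $c_{ij}>0$ and $l_{ij}>-1$, changing the sign of the objective gives an instance of BSLR, up to a constant. Theorem 3.3 then yields an $\epsilon$-stationary charge schedule for all but a fraction $\delta$ of the attainable rates $\bar r$. The time is polynomial in the input length, $\log(1/\epsilon)$ and $1/\delta$, for any number of departments. Each department may also impose arbitrary linear constraints on its own charges.

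## 4. Conclusions

For separable problems with one budget constraint, equal marginal costs can be computed with polylogarithmic dependence on the accuracy, without convexity, by a randomized algorithm that succeeds for most budgets. The result extends to sums of linear ratios in disjoint blocks whose denominators add up to the budget.

The analysis has three limits. It gives no bound on the distance to the global optimum. The polynomial has high degree, and we make no claim about practical speed. Finally, it says nothing about the exceptional budgets. We leave open whether an $\epsilon$-KKT point of RA can be found in comparable time for every budget.

## References

1. B. Zhang, Y. Sun, Y. Qiao, Y. Gao, A linear fractional relaxation-based algorithm for solving sum-of-linear-ratios problems, *AIMS Math.*, **10** (2025), 22650–22677.
2. F. H. Mathis, L. J. Mathis, A nonlinear programming algorithm for hospital management, *SIAM Rev.*, **37** (1995), 230–234.
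3. T. Matsui, NP-hardness of linear multiplicative programming and related problems, *J. Glob. Optim.*, **9** (1996), 113–119.
4. M. Patriksson, C. Strömberg, Algorithms for the continuous nonlinear resource allocation problem: new implementations and numerical studies, *Eur. J. Oper. Res.*, **243** (2015), 703–722.
5. D. S. Hochbaum, Lower and upper bounds for the allocation problem and other nonlinear optimization problems, *Math. Oper. Res.*, **19** (1994), 390–409.
6. J. J. Moré, S. A. Vavasis, On the solution of concave knapsack problems, *Math. Program.*, **49** (1991), 397–411.
7. S. A. Vavasis, Local minima for indefinite quadratic knapsack problems, *Math. Program.*, **54** (1992), 127–153.
8. M. Udell, S. Boyd, Bounding duality gap for separable problems with linear constraints, *Comput. Optim. Appl.*, **64** (2016), 355–378.
9. S. A. Vavasis, Black-box complexity of local minimization, *SIAM J. Optim.*, **3** (1993), 60–80.
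10. S. Bubeck, D. Mikulincer, How to trap a gradient flow, In: *Conference on Learning Theory*, 2020.
11. A. Hollender, M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, arXiv:2310.09157.
12. J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani, The complexity of gradient descent: CLS = PPAD ∩ PLS, arXiv:2011.01929.
13. J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani, The complexity of computing KKT solutions of quadratic programs, arXiv:2311.13738.
14. *The computational landscape of constrained cubic regularization and quadratic programming*, arXiv:2612.28880, 2026.
15. J. V. Whittaker, A mountain-climbing problem, *Can. J. Math.*, **18** (1966), 873–882.
16. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.*, **47** (1974), 324–353.
17. D. A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM*, **51** (2004), 385–463.
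18. P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Ann. Probab.*, **18** (1990), 1269–1283.
19. A. Schrijver, *Theory of linear and integer programming*, Chichester: Wiley, 1986, Chapter 10.
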